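# A Short Proof of the Mansour–Singh Bound on Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration (PI) is a standard method for planning in Markov decision processes (MDPs). An MDP with $n$ states and $k$ actions has $k^n$ policies, and Mansour and Singh showed that greedy PI visits only $O(k^n/n)$ of them, whatever the discount factor. We give a short proof of this theorem, with the explicit bound $5k^n/n$, starting from the Bellman equation. The proof compares two policies at the state where the difference of their values is largest. It uses no induction, no separation of iterations into small and large, and no tail estimate. The same approach recovers the bounds of Mansour and Singh for random PI.

## 1 Introduction

Markov decision processes are the usual model for an agent that must act repeatedly in a stochastic environment [1]. Policy iteration [6] finds an optimal policy by repeatedly evaluating the current policy and switching some states to better actions. Its most common form, "greedy" PI, switches every state at which a better action exists. For a fixed discount factor, greedy PI with best-action choices takes polynomially many steps [10]. When the discount factor is part of the input it can take exponentially many, even on deterministic MDPs with two actions [11].

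Our concern is with upper bounds in terms of the number of states $n$ and the number of actions $k$ alone. The main theorem of Mansour and Singh [7] is that greedy PI visits $O(k^n/n)$ policies. Their constant is 6 for two actions and 13 in general. Hollanders, Gerencsér, Delvenne and Jungers [5] lowered it to $k/(k-1)+o(1)$, and we know of no better general bound.

Both papers combine two observations from [7]: few visited policies have few improvable states, and a step that switches many states passes over many policies. The shortest earlier route that we know takes the first from [7] and the second from [5]. It applies the optimality theorem to a restricted MDP, uses the comparability of neighboring policies, derives a constraint on the improving actions of any two comparable policies, and builds a chain of intermediate policies by induction. It then divides the iterations at a threshold and estimates a binomial tail. The sharper constant in [5] needs, in addition, a linear independence argument in a tensor product.

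We keep the two observations, but obtain and combine them differently. Our one tool is that, at the state where one policy most exceeds another, *every* action has a smaller gain under the first policy than under the second. This gives two injections into sets of size $k^n$, one defined on the visited policies and one on the individual switches. Summing a single quadratic inequality then gives

$$\frac{2k+1}{k-1}\cdot\frac{k^n}{n}\;\le\;5\,\frac{k^n}{n}$$

for all $n\ge1$ and $k\ge2$, with any choice of improving actions and with ties allowed. None of the steps listed in the previous paragraph is needed.

Several ingredients have antecedents. Examining the largest coordinate of a difference of value functions is the textbook contraction argument [1], and the last assertion of our Lemma 1 is a form of Proposition 3 of [5]. The statement of Lemma 3 is essentially due to Taraviya and Kalyanakrishnan [9], and appears earlier for unique sink orientations of cubes [8] and grids [2]. Choosing an extreme policy subject to one fixed action is a familiar device in that literature. The statement of Lemma 4 follows from Lemma 6 of [7]. Our contribution is the direct proofs of Lemmas 3 and 4 and the second-moment argument that joins them.

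Section 2 fixes notation, and Section 3 proves the facts shared by all forms of PI. Section 4 proves the main theorem. Section 5, which the main theorem does not need, treats random PI, and Section 6 concludes. Every argument covers all $k\ge2$, so multi-action MDPs require no separate treatment.

## 2 Model

We work in the infinite-horizon discounted setting of [7].

**Definition 1** *An MDP consists of a set $S$ of $n\ge1$ states, a set $A$ of $k\ge2$ actions, transition probabilities $P(s'|s,a)$, expected rewards $R(s,a)$, and a discount factor $0\le\gamma<1$. A policy is a map $\pi:S\to A$.*

**Definition 2** *The value $V^\pi(s)$ is the expected discounted sum of the rewards collected by following $\pi$ from $s$. The total value of $\pi$ is $W(\pi)=\sum_s V^\pi(s)$. The gain of action $a$ at state $s$ is*

$$G^\pi(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s')-V^\pi(s).$$

The only property of values that we use is the Bellman equation, which in this notation reads

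$$G^\pi(s,\pi(s))=0\quad\text{for all } s.$$

A policy $\pi$ is *optimal* if $V^\pi\ge V^\sigma$ at every state, for every policy $\sigma$.

## 3 General Policy Iteration

**Definition 3** *An action $a$ is improving for $\pi$ at $s$ if $G^\pi(s,a)>0$. Let $c^\pi(s)$ be the number of such actions. We call the vector $c^\pi$ the profile of $\pi$, and we call $s$ improvable if $c^\pi(s)\neq0$.*

Since $\pi(s)$ is never improving, every profile lies in $\{0,\dots,k-1\}^S$.

A run of PI starts from any policy $\pi_0$. In iteration $i$ it proposes one improving action at each improvable state of $\pi_i$, by an arbitrary rule, and accepts some of the proposals to form $\pi_{i+1}$. It stops on reaching a policy with no improvable state. Throughout, $d_i$ is the number of improvable states of $\pi_i$, that is, the number of non-zero entries of its profile.

The analysis rests on the following notion.

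**Definition 4** *A state $s$ is a peak of $\sigma$ over $\pi$ if $V^\sigma-V^\pi$ attains its maximum at $s$ and this maximum is positive.*

A peak exists unless $V^\sigma\le V^\pi$ at every state. In particular, one exists whenever $W(\sigma)>W(\pi)$.

**Lemma 1** *If $s$ is a peak of $\sigma$ over $\pi$, then $G^\sigma(s,a)<G^\pi(s,a)$ for every action $a$. In particular,*

$$G^\sigma(s,\pi(s))<0<G^\pi(s,\sigma(s)).$$

**Proof:** Put $D=V^\sigma-V^\pi$. Then

$$G^\sigma(s,a)-G^\pi(s,a)=\gamma\sum_{s'}P(s'|s,a)D(s')-D(s)\le(\gamma-1)D(s)<0.$$

For the last assertion, take $a=\pi(s)$ and $a=\sigma(s)$ and use the Bellman equation. □

If $\pi$ has no improvable state, then by Lemma 1 no policy has a peak over it. Hence PI stops only at an optimal policy. The classical policy improvement theorem [6] follows just as quickly, in the form that we need.

**Corollary 2** *Let $\sigma\ne\pi$. If $G^\pi(s,\sigma(s))>0$ wherever the two policies differ, then $W(\sigma)>W(\pi)$. If $G^\pi(s,\sigma(s))<0$ wherever they differ, then $W(\sigma)<W(\pi)$.*

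**Proof:** By Lemma 1, in the first case $\pi$ has no peak over $\sigma$, so $V^\sigma\ge V^\pi$. In the second case $\sigma$ has no peak over $\pi$, so $V^\sigma\le V^\pi$. In neither case is $V^\sigma=V^\pi$, since that would give $G^\pi(s,\sigma(s))=G^\sigma(s,\sigma(s))=0$ for all $s$. □

Thus $W$ strictly increases whenever PI changes the policy. By the next lemma, different policies in a run therefore have different profiles.

**Lemma 3** *If $W(\sigma)>W(\pi)$, then $c^\sigma\ne c^\pi$.*

**Proof:** Let $s$ be a peak of $\sigma$ over $\pi$. By Lemma 1, every action improving for $\sigma$ at $s$ is also improving for $\pi$, and $\sigma(s)$ is improving for $\pi$ but not for $\sigma$. Hence $c^\sigma(s)<c^\pi(s)$. □

## 4 Greedy Policy Iteration

Greedy PI accepts every proposal. Call a pair $(i,s)$ a *switch* if $\pi_{i+1}(s)\ne\pi_i(s)$, so that iteration $i$ of greedy PI makes exactly $d_i$ switches. We first show that each switch can be encoded by a single policy.

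**Lemma 4** *A run of PI makes at most $k^n$ switches in total.*

**Proof:** Fix a switch $(i,s)$. Consider the policies that agree with $\pi_{i+1}$ at $s$, and with either $\pi_i$ or $\pi_{i+1}$ at each other state. Let $\sigma$ be one of least total value. We show that $\sigma$ determines the switch.

By Corollary 2 and the minimality of $\sigma$,

$$W(\pi_i)<W(\sigma)\le W(\pi_{i+1}).$$

Since $W$ is monotone along the run, this determines $i$.

Now let $u$ be any peak of $\sigma$ over $\pi_i$. Lemma 1 gives $G^\sigma(u,\pi_i(u))<0$, so by Corollary 2, resetting the action of $\sigma$ at $u$ to $\pi_i(u)$ lowers the total value. This contradicts the minimality of $\sigma$ unless $u=s$. So $s$ is determined too, as the only peak of $\sigma$ over $\pi_i$. □

The main theorem now follows from Lemmas 3 and 4.

**Theorem 5** *Greedy PI visits at most $\frac{2k+1}{k-1}\cdot\frac{k^n}{n}\le 5\,\frac{k^n}{n}$ policies.*

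**Proof:** Let the visited policies be $\pi_0,\dots,\pi_{N-1}$. The number $X$ of non-zero entries of a uniformly random vector in $\{0,\dots,k-1\}^S$ is binomial, with mean $\mu=n(k-1)/k$ and variance $\mu/k$. By Lemma 3 the visited profiles are distinct vectors in this set, so

$$\sum_i(d_i-\mu)^2\le k^n\,\mathbb E(X-\mu)^2=k^n\mu/k.$$

By Lemma 4, $\sum_i d_i\le k^n$. Summing the inequality $\mu^2\le(d_i-\mu)^2+2\mu d_i$ over $i$ gives

$$N\mu^2\le k^n\mu/k+2\mu k^n.$$

Therefore $N\le(2+1/k)\,k^n/\mu=\frac{2k+1}{k-1}\cdot\frac{k^n}{n}$. □

**Remark.** If we allow a tail estimate, the same two lemmas give the asymptotic constant of [5] without the tensor argument. Hoeffding's inequality [4] states that a sum $Y$ of $m$ independent $\{0,1\}$-valued variables satisfies $\Pr[Y\le\mathbb EY-t]\le e^{-2t^2/m}$ for $t>0$. Take $t=\sqrt{n\ln n}$, with $n$ large enough that $0<t<\mu$. By Lemma 3, at most $k^n\Pr[X\le\mu-t]\le k^n/n^2$ visited policies have $d_i\le\mu-t$. By Lemma 4, there are at most $k^n/(\mu-t)$ others. The total is $\left(\frac{k}{k-1}+o(1)\right)\frac{k^n}{n}$.

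## 5 Random Policy Iteration

Random PI accepts each proposal independently with probability $1/2$. An iteration may accept none, and we count such iterations too. With logarithms to base 2, Mansour and Singh [7] bound the number of policies it visits by

- $O(2^{0.78n})$ with probability $1-2^{-2^{\Omega(n)}}$, for $k=2$;
- $O\big(((1+\frac{2}{\log k})\frac k2)^n\big)$ with probability $1-2^{-\Omega((k/2)^n)}$, for general $k$.

Hansen, Paterson and Zwick [3] later bounded the expected number of iterations for $k=2$ by $\mathrm{poly}(n)(3/2)^n$, and stronger bounds for large $k$ are known when the improving actions are also chosen at random [9]. Here we only recover the two bounds of [7], from one formula. Put

$$\eta=\frac1{\log(2k+2)},\qquad B=\left(2^{2\eta}\cdot\frac k2\right)^n.$$

As in [7], we count the iterations that pass over many policies. Once the proposals of iteration $i$ are fixed, $\pi_{i+1}$ is uniform over $2^{d_i}\ge2$ candidates. List them by increasing total value, breaking ties in a fixed way. Call the iteration *good* if $\pi_{i+1}$ lies in the upper half of the list.

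**Lemma 6** *Every run of random PI has at most $2B$ good iterations.*

**Proof:** By Corollary 2, $\pi_i$ has smaller total value than every other candidate. So if iteration $i$ is good, at least $2^{d_i-1}$ policies have total value in $(W(\pi_i),W(\pi_{i+1})]$. These intervals are disjoint, and hence

$$\sum_{i\text{ good}}2^{d_i}\le2k^n.$$

Good iterations start from policies with different total values, and so, by Lemma 3, with different profiles. Comparing with the sum over all vectors in $\{0,\dots,k-1\}^S$ gives

$$\sum_{i\text{ good}}(k+1)^{-d_i}\le\left(1+\frac{k-1}{k+1}\right)^n=\left(\frac{2k}{k+1}\right)^n.$$

We chose $\eta$ so that $(k+1)^\eta=2^{1-\eta}$. Thus $(2^{d})^{1-\eta}\,((k+1)^{-d})^{\eta}=1$ for every $d$. By Hölder's inequality, the number of good iterations is at most

$$(2k^n)^{1-\eta}\left(\frac{2k}{k+1}\right)^{\eta n}=2^{1-\eta}B\le2B.\qquad\square$$

**Theorem 7** *With probability at least $1-e^{-B}$, random PI stops within $8B$ iterations.*

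**Proof:** Given the past, each iteration is good with probability exactly $1/2$. The indicators of good iterations, continued by fresh fair coins after the run stops, are therefore independent fair bits. Let $m=\lceil8B\rceil$. If the run has at least $m$ iterations, then by Lemma 6 at most $2B\le m/4$ of the first $m$ bits equal 1. By Hoeffding's inequality this has probability at most $e^{-m/8}\le e^{-B}$. □

For $k=2$ we have $B=2^{2n/\log6}$, where $0.77<2/\log6<0.78$. For every $k\ge2$ we have $0<2\eta<1$, so convexity gives $2^{2\eta}\le1+2\eta\le1+2/\log k$, and

$$\left(\frac k2\right)^n\le B\le\left(\Big(1+\frac2{\log k}\Big)\frac k2\right)^n.$$

Theorem 7 therefore implies both bounds of [7], including their probability guarantees.

## 6 Conclusion

We derived the $O(k^n/n)$ bound for greedy PI from one inequality about peaks. That inequality shows that a visited policy is determined by its profile, and that a switch is determined by the worst policy that contains it and mixes the two policies of its iteration. The variance of a binomial distribution does the rest.

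Lemma 1 uses $\gamma<1$, which is the setting of [7]. The more axiomatic argument of [5] also applies to other reward criteria. We have not improved the order of the bound, and it remains open, as far as we know, whether greedy PI on two-action MDPs always stops within $O(c^n)$ iterations for some $c<2$.
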